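# On the Computational Complexity of Geography with Unbounded Stacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stacked Geography, two players move one token on a graph whose vertices have heights. The token may descend at most one level per move, the vertex it leaves is lowered by one, and a player who cannot move loses. Fox and Geissler introduced this game and asked for its complexity when the heights are unrestricted. We prove that, with heights written in binary, determining the winner is EXPTIME-complete. This holds even on undirected bipartite graphs of maximum degree 3 and bounded pathwidth. With heights in unary, the game is PSPACE-complete on such graphs. It is solvable in polynomial time on each fixed graph, and on bipartite graphs when all heights are equal.

## 1 Introduction

In Geography, the players alternately move a token along the arcs of a directed graph, and each vertex disappears once the token leaves it. The first player without a move loses. Deciding the winner is PSPACE-complete [6, 7]. Two restrictions are known to make the problem easy. Fraenkel, Scheinerman, and Ullman [5] solved the undirected game using maximum matchings, and Bodlaender [1] gave a linear-time algorithm for graphs of bounded treewidth.

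Motivated by the board game *Santorini*, Fox and Geissler [4] added *stacked vertices*. Each vertex has a height, leaving a vertex lowers it by one, and a vertex disappears at height 0. The token may climb any distance, but it may descend only one level at a time. They write $\mathrm{UIR}_k$ for the undirected game with maximum height $k$, and $\mathrm{DIR}_k$ for the directed one. The letters I and R indicate that the game is impartial and that lowering is restricted to the vertex just left. They showed that $\mathrm{UIR}_2$ is in P and that $\mathrm{UIR}_4$ is PSPACE-complete. Tennenhouse and Yoshiwatari [10] recently proved that $\mathrm{UIR}_3$ is PSPACE-complete, which settles every fixed height.

The last question in [4] asks what happens when the height is not fixed. Let $\mathrm{UIR}_\infty$ and $\mathrm{DIR}_\infty$ denote the games with arbitrary heights written in binary. Play can then be exponentially long, and Fox and Geissler expected the problem to lie outside PSPACE. Burke and Ono [2] ask a similar question about the stacking game Battle Sheep.

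We prove that $\mathrm{UIR}_\infty$ and $\mathrm{DIR}_\infty$ are EXPTIME-complete. By the time hierarchy theorem, neither has a polynomial-time algorithm. The hard instances are undirected and have bounded pathwidth, so they satisfy both of the restrictions that make ordinary Geography easy.

Long play alone does not explain this result. Without the limit on descent, a vertex of height $k$ behaves like $k$ copies of a vertex [4]. The criterion of [5] then becomes a question about $b$-matchings, which can be answered in polynomial time even for binary heights [8, Chapter 31]. Moreover, the gadgets of [4, 10] are built to be crossed once, whereas ours must survive exponentially many crossings. The proof has two parts.

- **A directed counter game.** We store a machine configuration in the differences between heights that are all sinking. One player rewrites it, and the other steers the computation. An incorrect rewriting gives the second player a pairing strategy that wins the game.
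- **Reusable one-way paths.** We simulate arcs by undirected paths that recover their shape after each crossing. They are built around the height pattern $2,4,3$ from [4]. The simulation has a small additive error, which the counter game is designed to tolerate.

Fox and Geissler also ask about positions that can arise from a *flat* position, in which all heights are equal. We show that flat bipartite positions are easy, but that the positions reachable from them are hard. Table 1 collects the results.

| Game | Restriction | Complexity | Analysis |
|---|---|---|---|
| $\mathrm{UIR}_1$, $\mathrm{UIR}_2$ | none | in P | [5, 4] |
| $\mathrm{UIR}_k$, fixed $k\ge3$ | bipartite | PSPACE-complete | [4, 10] |
| $\mathrm{UIR}_\infty$ | bipartite, degree $\le3$, bounded pathwidth | EXPTIME-complete | Section 4 |
| UIR, unary heights | bipartite, degree $\le3$, bounded pathwidth | PSPACE-complete | Section 4 |
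| $\mathrm{DIR}_\infty$ | none | EXPTIME-complete | Section 4 |
| $\mathrm{UIR}_\infty$ | flat and bipartite | in P | Section 5.1 |
| $\mathrm{UIR}_\infty$ | reachable from flat and bipartite | EXPTIME-complete | Section 5.1 |
| $\mathrm{UIR}_\infty$, $\mathrm{DIR}_\infty$ | any fixed graph | in P | Section 5.2 |

*Table 1: Complexities of stacked Geography.*

Section 3 treats the counter game, and Section 4 transfers its hardness to Geography. Section 5 considers flat positions and fixed graphs.

## 2 Preliminaries

### 2.1 Notation and Conventions

The players are Left (she), who moves first, and Right (he). We write $h(v)$ for the current height of $v$, regarding deleted vertices as having height 0. A move from $v$ to a neighbor $w$ (an out-neighbor, in the directed game) is legal when
$$h(w)\ge\max\{1,\ h(v)-1\}.$$
After the move, $h(v)$ decreases by one. Every play is finite, so a player who always has a move wins. The *outcome* of a position records whether the player to move wins. On a bipartite graph, each player always moves from the same side of the bipartition.

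A graph has *cutwidth* at most $c$ if its vertices can be placed on a line so that at most $c$ edges cross any gap. Pathwidth is at most cutwidth, and subdividing edges does not increase cutwidth. Distances between real vectors are measured in the maximum norm.

### 2.2 Alternating Machines

Chandra, Kozen, and Stockmeyer [3] proved that alternating Turing machines with linear space accept exactly the languages decidable in time $2^{O(n)}$. By padding, one of these languages is EXPTIME-complete.

Fix a one-tape alternating machine that uses linear space. Constants hidden by $O(\cdot)$ may depend on this machine and on nothing else. We may assume that every configuration not in an accepting state has a first and a second successor, possibly equal, and that rejecting states loop forever.

A configuration in an accepting state has *rank* 0. Any other configuration has rank at most $\rho+1$ if it is existential and some successor has rank at most $\rho$, or if it is universal and both successors do. An input is accepted exactly when its initial configuration has finite rank.

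Encode the configurations for a given input by $n$ bits, with a block of constant length for each tape cell. By complementing bits, we arrange that the initial configuration is all zeros. Let $\Lambda$ be an integer that exceeds the rank of the initial configuration whenever this rank is finite. We can always take $\Lambda=2^n$.

The following encoding is standard, in the manner of Stockmeyer and Chandra [9], except that an extra bit gives every vector a predecessor.

**Lemma 1.** *From an input, one can compute in polynomial time CNF formulas $\Phi_0,\Phi_1,\Phi_2$ in the variables $X=(x_0,\dots,x_n)$ and $Y=(y_0,\dots,y_n)$ such that $\Phi_0$ expresses $X=Y$ and the following hold.*

*(a) Within each clause, the indices of the variables other than $x_0$ differ by $O(1)$.*

*(b) If the input is accepted, there is a set of vectors with nonnegative integer ranks, in which $\mathbf 0$ has rank less than $\Lambda$, with this property. For each ranked $X$ there is $j\in\{1,2\}$ such that every $Y$ satisfying $\Phi_j(X,Y)$ is ranked and has smaller rank than $X$.*

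*(c) If the input is not accepted, there is a set $W$ containing $\mathbf 0$ with this property. For each $j\in\{0,1,2\}$, every $X\in W$ has some $Y\in W$ satisfying $\Phi_j(X,Y)$, and every $Y\in W$ has some $X\in W$ satisfying $\Phi_j(X,Y)$.*

*Proof.* Bits $1,\dots,n$ hold a configuration. For $j\in\{1,2\}$, require that $X$ is not in an accepting state, that $Y$ is its $j$th successor if $X$ is existential, and that $Y$ is one of its successors if $X$ is universal. When $X$ is a valid encoding, these requirements can be checked on windows of three consecutive cells. Write the checks in CNF and append the clause $\bar y_0$. Adding the literal $x_0$ to every clause gives $\Phi_j$. We discard repeated and tautological clauses. Let $\Phi_0$ compare $X$ and $Y$ bit by bit.

Part (a) is immediate. For (b), take the configurations of finite rank, with bit 0 equal to 0. For (c), let $W$ contain the configurations of infinite rank, with bit 0 equal to 0, together with all vectors whose bit 0 equals 1. Any $X$ of the latter kind satisfies $\Phi_1(X,Y)$ and $\Phi_2(X,Y)$ for every $Y$. ∎

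### 2.3 Simple Propositions

**Proposition 1.** *The games $\mathrm{UIR}_\infty$ and $\mathrm{DIR}_\infty$ are in EXPTIME. With heights in unary, they are in PSPACE.*

*Proof.* With $p$ vertices and maximum height $k$, there are at most $p(k+1)^p$ positions. They can be evaluated in order of total height. A play has at most $pk$ moves, so depth-first search uses space polynomial in $p$ and $k$. ∎

**Proposition 2.** *(a) If the token moves from $v$ to a strictly higher vertex, it cannot return to $v$ on the next move.*

*(b) On a bipartite graph, suppose that a player leaves $v$ only for $w$ and enters $w$ only from $v$. Then $h(w)-h(v)$ is the same on all of that player's turns.*

*Proof.* In (a), the move leaves $v$ at least two levels below the token. In (b), the player's move lowers $v$, the reply lowers $w$, and no other move lowers either vertex. ∎

## 3 A Directed Counter Game

A *counter game* is played with one token on a directed graph, whose vertices we call *nodes*. Each node belongs to one player, who moves from it. Every arc joins nodes of different players, and the token starts on a node of Left. Each node $u$ carries integers $\mathrm{in}(u)$, $\mathrm{out}(u)$, and $\mathrm{cap}(u)$ satisfying
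$$\mathrm{cap}(u)\ge2,\qquad \mathrm{in}(u),\ \mathrm{out}(u)\ge \mathrm{cap}(u)+20 .$$

The *counter* $c(u)$ is the number of times the token has left $u$. The *slack* of an arc $uv$ is
$$\bigl(\mathrm{in}(v)-c(v)\bigr)-\bigl(\mathrm{out}(u)-c(u)\bigr).$$
A move along $uv$ is

- *safe* if its slack is at least $0$ and $c(v)\le \mathrm{cap}(v)-2$;
- *possible* if its slack is at least $-4$ and $c(v)<\mathrm{cap}(v)$.

A player *wins robustly* if some strategy supplies that player with a safe move on every turn, provided that all of the opponent's moves are possible.

**Theorem 1.** *Given an input to the machine and the bound $\Lambda$, one can construct in polynomial time a counter game that Left wins robustly if the input is accepted, and that Right wins robustly otherwise. Its graph has cutwidth $O(1)$, and all in-degrees and out-degrees are at most 2.*

The proof occupies the rest of this section.

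### 3.1 The Construction

**Lanes.** The nodes are partitioned into directed paths called *lanes*. With $q=2n+4$, the lanes are
$$C,\qquad S_0,\dots,S_q,\qquad R_1,\dots,R_q,\qquad Z_1,Z_1',Z_2,Z_2'.$$
A *link* from one lane to another is an arc from the last node of the first to the first node of the second. The links are as follows.

- Lane $C$ links to itself and to $S_0$, and $S_q$ links to $C$.
- For $i=1,2$, both $S_{i-1}$ and $R_i$ link to both $Z_i$ and $Z_i'$. These four links form *switch $i$*. Both $Z_i$ and $Z_i'$ link to both $R_i$ and $S_i$.
- For $i\ge3$, both $S_{i-1}$ and $R_i$ link to both $R_i$ and $S_i$.

Left will choose at the switches, and Right at all other links.

For a lane $\lambda$, let $c(\lambda)$ be the counter of its first node. Its *level* is
$$\ell(\lambda)=\frac{c(C)-c(\lambda)}{K},$$
where $K$ is a large integer chosen below. The variables $x_i$ and $y_i$ are represented by the lanes $R_{2i+3}$ and $R_{2i+4}$, respectively. Level 0 stands for false and level 3 for true. Right can change a variable by skipping or repeating its lane. Left uses the switches to steer the point $z=(\ell(Z_1),\ell(Z_2))$, which we call the *pawn*.

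**Forbidden conditions.** Define two *tracks* in the plane:
$$T_X=\{0\}\times[0,60],\qquad T_Y=\bigl([0,30]\times\{0,30,60\}\bigr)\cup\bigl(\{30\}\times[0,60]\bigr).$$
They meet at the three points $p_j=(0,30j)$, for $j=0,1,2$. Right will have to avoid the following conditions.

- **(F1)** Some $S_i$ or $R_i$ has level in $[-2,-1]\cup[4,5]$.
- **(F2)** The pawn is within distance 5 of $T_X$ and some $x_i$ has level in $[1,2]$, or the same holds for $T_Y$ and some $y_i$.
- **(F3)** The pawn is within distance 5 of $p_j$, and in some clause of $\Phi_j$ all unnegated variables have levels in $[-1,1]$ and all negated variables have levels in $[2,4]$.

Thus the pawn freezes $X$ on one track, freezes $Y$ on the other, and checks $\Phi_j$ at $p_j$.

A *cube* is a condition of the form $\alpha_i\le\ell(\lambda_i)\le\alpha_i+1$ for $1\le i\le d$, where the $\lambda_i$ are distinct lanes and the $\alpha_i$ are integers. Write (F1)–(F3) as a union of *forbidden cubes*, using $O(1)$ cubes for each lane, variable, or clause. Their dimensions $d$ are at most some constant $r$.

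A *test* is a forbidden cube together with an ordering $\lambda_1,\dots,\lambda_d$ of its lanes. We use all $d!$ orderings of each cube. For a test, put $\lambda_0=\lambda_{d+1}=C$, $\alpha_0=0$, and $\alpha_{d+1}=-1$, and define
$$\theta_i=\ell(\lambda_i)-\alpha_i\qquad(0\le i\le d+1).$$
Then $\theta_0=0$ and $\theta_{d+1}=1$. The levels lie in a forbidden cube exactly when $\theta_0\le\theta_1\le\dots\le\theta_{d+1}$ for some test.

The *place* of a test is the largest $i$ such that $S_i$ or $R_i$ is one of its lanes. By Lemma 1(a), each place has $O(1)$ tests. Let $N$ be the total number of tests, which does not depend on $K$. Set
$$J=50r^2N,\qquad K=\kappa J,\qquad U=1000K,\qquad M=300K\Lambda,$$
where $\kappa$ is a sufficiently large integer constant.

**Nodes and arcs.** A *cell* consists of a node $A$ of Left, a node $B$ of Right, and the *straight arc* $AB$. Each cell has an *altitude*.

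- Each test has its own cells $(A_i,B_i)$ for $0\le i\le d+1$. Cell $i$ lies in lane $\lambda_i$ and has altitude $-\alpha_iK$. Cell 0 is the *source*, cell $d+1$ is the *sink*, and the others are *sockets*.
- For $0\le i\le d$, the test has an arc $A_iB_{i+1}$, called its *chord $i$*.
- Each socket has a *recall arc* $B_iA_i$.
- All other cells are *plain* and have altitude 0.
- Lane $C$ consists of a plain cell, all sources in order of place, a plain cell called the *timer*, all sinks in order of place, and a final plain cell.
- Every other lane consists of its sockets in order of place, with plain cells before, between, and after them. A lane without sockets has one plain cell.
- For $i=1,2$, we append an *extra* node of Left to each of $S_{i-1}$ and $R_i$. We prepend an extra node of Right to each of $Z_i$ and $Z_i'$.

The values of in and out are obtained by adding $M+4U$ to the entries of Table 2. Left's nodes have $\mathrm{cap}=M+U$. Right's nodes have $\mathrm{cap}=M+2U$, except that his node in the timer has $\mathrm{cap}=M$. The token starts on the first node of $C$.

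| Node | in | out |
|---|---|---|
| $A$ in a socket | $0$ | altitude |
| $B$ in a socket | altitude | $5$ |
| $A$ in any other cell | $U$ | altitude |
| $B$ in any other cell | altitude | $-U$ |
| extra node of Left | $U$ | $0$ |
| extra node of Right | $100K$ | $-U$ |

*Table 2: Node parameters, relative to $M+4U$.*

The resulting slacks are:

- $c(A)-c(B)$ for a straight arc $AB$;
- $c(B)-c(A)-5$ for a recall arc $BA$;
- $100K+c(u)-c(v)$ for an arc $uv$ in a switch;
- at least $U-5+c(u)-c(v)$ for any arc $uv$ of Right other than a recall arc.

Chord $i$ of a test has slack
$$K(\theta_{i+1}-\theta_i)+\bigl(c(A_i)-c(\lambda_i)\bigr)-\bigl(c(B_{i+1})-c(\lambda_{i+1})\bigr).\tag{1}$$

**Degrees and width.** The construction takes polynomial time, and by inspection all in-degrees and out-degrees are at most 2.

To bound the cutwidth, call $C,Z_1,Z_2,R_3$ the *long* lanes. Every other lane has $O(1)$ nodes. Put the remaining lanes $S_i$ and $R_i$ at place $i$, and put $Z_1',Z_2'$ at place 0. In a long lane, put each cell of a test at the place of that test, and put every other node with a nearest such cell.

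Each place receives $O(1)$ nodes. A long lane crosses any gap between places at most three times, and only $O(1)$ links meet long lanes. Every other arc joins places that differ by $O(1)$, by Lemma 1(a). Ordering the nodes by place therefore gives cutwidth $O(1)$.

### 3.2 Left's Strategy

Suppose that the input is accepted. Left plays in two phases.

**Phase I.** Left uses no chords. Whenever Right is in a socket, its recall arc then has slack $-6$, so he cannot use it. The token therefore traverses whole lanes.

A *checkpoint* is a turn of Left with the token on the first node of a lane. At a checkpoint, all nodes in any one lane have equal counters. Between consecutive checkpoints, each level changes by at most $1/K$. Phase I ends at the first checkpoint where a forbidden condition holds. By (F1), every $S_i$ and $R_i$ has level in $[-1,4]$ at all checkpoints up to and including that one.

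Define a point $\tilde z$ by
$$\tilde z_i=\frac{c(Z_i')-c(Z_i)}{2K}\qquad(i=1,2).$$
Each choice at switch $i$ changes $\tilde z_i$ by $1/(2K)$, in the direction Left prefers. At a checkpoint, the number of choices made at that switch is
$$c(Z_i)+c(Z_i')=c(S_{i-1})+c(R_i)\in[\,2c(C)-8K,\ 2c(C)+2K\,].\tag{2}$$
It follows that $|z_i-\tilde z_i|\le4$.

Left moves $\tilde z$ along horizontal and vertical segments of the tracks. At one switch she always chooses the required direction. At the other she keeps the coordinate within $1/(2K)$ of its intended value. At each checkpoint, the pawn is thus within distance 5 of the current segment. At the checkpoint that ends the segment, it is within distance 5 of the endpoint.

While no forbidden condition holds, read a variable as false if its level is below 1 and as true if its level is above 2. By (F2), the vector $X$ is defined and constant while Left follows $T_X$. Likewise, $Y$ is defined and constant while she follows $T_Y$.

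Left makes a sequence of *tours*. Each starts at $p_0$ with a ranked vector $X$, the first with $X=\mathbf 0$. She takes $j$ from Lemma 1(b) and follows $T_X$ to $p_j$. There both vectors are defined, and (F3) forces $\Phi_j(X,Y)$. She then follows $T_Y$ back to $p_0$, where (F3) forces the new value of $X$ to equal $Y$. Unless Phase I ends, the next tour starts with a vector of smaller rank. Hence at most $\Lambda$ tours begin.

A tour has four segments, each requiring at most $120K+1$ choices at the relevant switch. By (2), $c(C)$ grows by at most $70K$ during a segment. At every checkpoint of Phase I we therefore have
$$c(C)\le280K\Lambda\le M-2 .$$

All levels at these checkpoints have absolute value at most 65. So the counter of every node Left enters, including the one in the timer, is at least two below its cap. Her straight moves have slack 0, and her switch moves have slack at least $100K-69K$. All of her moves in Phase I are safe.

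**Phase II.** At the final checkpoint, Left chooses a test with $\theta_0\le\dots\le\theta_{d+1}$. By (1), all of its chords have nonnegative slack. From now on she moves from each of her nodes $u$ to a fixed node $\sigma(u)$.

- From $A_0,\dots,A_d$ of the chosen test, she takes the chord.
- At switch $i$, she moves from $S_{i-1}$ to $Z_i$ and from $R_i$ to $Z_i'$.
- Everywhere else, she takes the straight arc.

The part of $C$ strictly between $A_0$ and $B_{d+1}$ is never visited again, because every arc into it is an arc of Left that she does not use. This part contains the timer and $A_{d+1}$.

On Left's remaining nodes, $\sigma$ is injective. As in Proposition 2(b), each difference $c(\sigma(u))-c(u)$ is therefore the same on all of her turns. Her slacks remain nonnegative, and these differences are at most $130K$. Right can enter $u$ only if $c(u)<M+U$, and then
$$c(\sigma(u))<M+U+130K\le M+2U-2 .$$
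Left's moves remain safe, so she wins robustly.

### 3.3 Right's Strategy

Suppose that the input is not accepted, and take $W$ from Lemma 1(c). A new *round* begins whenever the token is on the first node of $C$. The rounds are grouped into *epochs* of $3K$ rounds each.

Right keeps a pair $(X,Y)\in W\times W$, initially $(\mathbf 0,\mathbf 0)$. At the start of each epoch, he checks whether the pawn is within distance 14 of some $p_j$ for which $\Phi_j(X,Y)$ is false. At most one $p_j$ is that close. If there is such a $j$, he replaces one of the two vectors by an element of $W$ so that $\Phi_j$ becomes true. He replaces $X$ if the pawn is at distance at least 10 from $T_X$, and otherwise he replaces $Y$.

He then gives each $R_i$ a *quota* for the epoch. The quota is 0 if its variable has just changed from false to true, and 2 if it has changed from true to false. All other quotas, including those of $R_1$ and $R_2$, are 1. He moves by three rules.

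1. In a socket, he takes the recall arc exactly when its slack is nonnegative.
2. At the end of $C$, he returns to the start of $C$ exactly when Left has entered a sink by a chord in the current round.
3. Given a choice between $R_i$ and $S_i$, he chooses $R_i$ exactly when he has chosen it fewer times than its quota in the current round.

Call a move along a chord a *jump*. Jumps disturb the counters, so the main task is to show that Left makes fewer than $J$ of them in the entire game.

**Step 1: Recalls.** Fix a test, and let $\nu_i$ count the uses of its chord $i$. For $1\le i\le d$, put $\delta_i=\nu_{i-1}-\nu_i$. On Left's turns, $c(B_i)-c(A_i)=\delta_i$. When Right is to move from $B_i$, this difference is $\delta_i-1$, so he recalls exactly when $\delta_i\ge6$.

Only a jump into $B_i$ increases $\delta_i$. If it reaches 6, Right recalls at once. The straight arc then has slack $-6$, so Left can continue only along chord $i$, which restores $\delta_i$ to 5. Hence every recall immediately follows a jump, and at all times
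$$\nu_{i-1}\le\nu_i+6\qquad(1\le i\le d).\tag{3}$$

In Steps 2–4, we consider an initial part of the play containing at most $J$ jumps.

**Step 2: Counters.** A completed round without jumps traverses $C$ and each $S_i$ once, and each $R_i$ as often as its quota. For $i=1,2$, it traverses $Z_i$ and $Z_i'$ twice in total. Cut the rounds that contain jumps at their jumps and recalls. This gives $O(J)$ pieces, and in each piece every node is left at most three times.

Let $t$ be the number of the current round. Then $c(C)=t+O(1)$, and we obtain the following estimates.

- The counters $c(S_i)$, $c(R_1)$, and $c(R_2)$ are $t+O(J)$.
- The level of each variable is within $O(J/K)$ of its *planned level*. The planned level is 0 for false and 3 for true, except that it passes linearly from the old value to the new one during an epoch in which the variable changes.
- During an epoch, the pawn stays within $3+O(J/K)$ of its starting point.

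Only jumps and recalls interrupt the traversal of a lane, so also
$$c(v)=c(\lambda)+O(J)\quad\text{for every node }v\text{ of a lane }\lambda.\tag{4}$$

Left's switch moves have slack at least $-4$. Thus $c(Z_i)$ and $c(Z_i')$ are each at most $t+100K+O(J)$. Their sum is $2t+O(J)$, so each is also at least $t-100K-O(J)$.

For large $\kappa$, then, all counters are within $101K$ of $t$, and the pawn moves at most 4 during an epoch. Each variable is within $1/2$ of its planned level, and the levels of $R_1$, $R_2$, and all $S_i$ are within $1/2$ of 0.

**Step 3: The levels stay at distance at least $1/2$ from every forbidden cube.** For (F1), this follows directly from Step 2. For the other conditions, fix an epoch and let $z$ be the pawn's location at its start.

Suppose that Right changes a vector to satisfy $\Phi_j$. This cannot be the first epoch, since $\Phi_0(\mathbf 0,\mathbf 0)$ holds. At the start of the previous epoch, the pawn was more than 14 from $p_j$, or else $\Phi_j$ would already be true. So $z$ is more than 10 from $p_j$. It is also at least 16 from the other two meeting points.

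Any point at distance less than 10 from both tracks is at distance less than 10 from a meeting point. Therefore $z$ is at least 10 from the track of the vector that Right changes, and the pawn stays at least 6 from that track throughout the epoch. The variables of an unchanged vector have planned level 0 or 3. This proves the claim for (F2).

For (F3), if $z$ is at least 10 from $p_j$, then the pawn stays at least 6 from $p_j$. Otherwise, the argument above shows that Right changes nothing in this epoch, so $\Phi_j(X,Y)$ holds. Every clause has a true literal, whose variable stays at least $3/2$ from the interval specified in (F3).

**Step 4: Counting jumps.** Let $\tau$ be the most recent moment at which the token reached the end of $C$ after traversing all of $C$ without a jump. If there is no such moment, let $\tau$ be the start of the game.

Fix a test. The straight arc of its sink has slack $-\nu_d$, so $\nu_d\le4$ at time $\tau$. By (3), $\nu_i\le4+6(d-i)$ at that time.

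By Step 3, at time $\tau$ some $\theta_i$ is at most $-1/2$ or at least $3/2$. Since $\theta_0=0$ and $\theta_{d+1}=1$, there is an index $e$ with
$$\theta_{e+1}-\theta_e\le-\frac1{2r}.$$

Every round that has both begun and ended since $\tau$ contains a jump from a source. Thus only $O(J)$ rounds have passed, and each counter has changed by $O(J)$. By (1) and (4), the slack of chord $e$ has remained at most $-K/(2r)+O(J)$. This is less than $-4$ for large $\kappa$, so chord $e$ has not been used since $\tau$. Applying (3) at the present moment gives
$$\nu_0\le\nu_e+6e\le4+6d\le10r .$$

Summing over tests, there have been at most $10rN$ jumps from sources. The time since $\tau$ therefore meets at most $10rN+2$ rounds. By Rule 2, each round contains at most one jump into a sink. Hence the total number of jumps into sinks is at most
$$4N+10rN+2\le16rN .$$
Using (3) again, the total number of jumps is at most
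$$(r+1)(16rN+6rN)\le44r^2N<J .$$
The number of jumps can therefore never reach $J$, and Steps 2 and 3 apply throughout the game.

**Step 5: Right's moves are safe.** Every completed round contains a jump or passes through the timer. The latter can happen at most $M$ times, so $t\le M+J+1$. All counters are then at most $M+102K\le M+U-2$. Right takes recall arcs only when their slack is nonnegative, and his other arcs have slack at least $U-5-202K>0$.

Right wins robustly, and Theorem 1 is proved. ∎

## 4 Undirected Geography with Unbounded Stacks

**Theorem 2.** *There is a constant $c_0$ such that, on bipartite graphs of maximum degree 3 and pathwidth at most $c_0$:*

*(a) $\mathrm{UIR}_\infty$ is EXPTIME-complete, even when any two heights differ by less than the number of vertices;*

*(b) the same game with heights in unary is PSPACE-complete.*

*The game $\mathrm{DIR}_\infty$ is also EXPTIME-complete.*

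The proof uses one gadget. A *ramp* of base $g$ and length $m\ge0$ is a path
$$a,\ b,\ s_0,\ t_0,\ s_1,\ t_1,\ \dots,\ s_m,\ t_m$$
in a bipartite graph, in which only $a$ and $t_m$ may have other neighbors. Its initial heights are as follows.

| $a$ | $b$ | $s_0$ | $t_0$ | $s_i$ and $t_i$, for $i\ge1$ |
|---|---|---|---|---|
| $g$ | $g+2$ | $g+4$ | $g+3$ | $g+3-i$ |

The player who moves from $b$ and the $t_i$ is the *host*, and the other player is the *guest*. A ramp is *intact* if all of its vertices have been lowered equally often. We need one lemma for each role.

**Lemma 2.** *Consider an intact ramp whose heights are all at least 2.*

*(a) If the guest enters $t_m$ from outside the ramp, the host wins.*

*(b) If the guest moves from $a$ to $b$, the host can either win or bring the token to $t_m$ with every other vertex of the ramp lowered exactly once more.*

*Proof.* We first show that the host wins whenever the token is on some $t_i$ and the vertices $a,\dots,t_i$ have positive heights and have been lowered equally often. From then on, the host always moves from $t_j$ to $s_j$. For $j\ge1$ this is legal by Proposition 2(b), and the guest can only reply to $t_j$ or $t_{j-1}$. If the token reaches $t_0$, the host moves to $s_0$. Both neighbors of $s_0$ are then two levels below it, so the guest has no move. This proves (a).

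For (b), the host always moves forward, descending at most one level each time. The guest cannot return from $s_0$ to $b$, by Proposition 2(a). If the guest returns from $s_{i+1}$ to $t_i$, the preceding paragraph applies. Otherwise the token goes directly to $t_m$. ∎

**Lemma 3.** *Suppose that, from the start of the game, the guest never enters a ramp from outside and plays in it as follows. The guest moves from $a$ to $b$ and from $s_i$ to $t_i$, except that the guest moves from $s_0$ to $b$ if $h(b)>h(s_0)$. Then the guest's moves are legal as long as $t_0$ has positive height. If the host moves from $t_0$ to $s_0$ for a fourth time, the guest wins.*

*Proof.* Until the exceptional move occurs, Proposition 2(b) shows that on the guest's turns
$$h(b)-h(a)=2,\qquad h(t_0)-h(s_0)=-1,\qquad h(t_i)=h(s_i)\quad(i\ge1).$$
Hence the ordinary moves are legal, and the host can leave $b$ only for $s_0$.

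Let $D$ count the host's moves from $t_0$ to $s_0$. When the token is on $s_0$, that vertex has been entered $D$ more times than $b$ has been left. Thus $h(s_0)-h(b)=3-D$. The exceptional move occurs exactly when $D=4$, and it is legal because it climbs. Afterward both $a$ and $s_0$ are two levels below $b$, so the host has no move. ∎

*Proof of Theorem 2.* The upper bounds are in Proposition 1. For hardness, we convert the counter game of Theorem 1 into an undirected position. Replace each node $u$, belonging to a player $P$, by a path with three consecutive parts:

- a ramp hosted by the opponent of $P$, with base $\mathrm{in}(u)$ and with its length chosen so that its last vertex has height $\mathrm{cap}(u)$;
- a vertex $f_u$ of height $\mathrm{out}(u)-4$;
- a ramp hosted by $P$, with base $\mathrm{out}(u)-3$ and length 0.

The first vertex of this path is the *entrance* of $u$ and has height $\mathrm{in}(u)$. The last is the *exit* and has height $\mathrm{out}(u)$. Player $P$ moves from the entrance, from $f_u$, and from the exit. For each arc $uv$, join the exit of $u$ to the entrance of $v$. Place the token on the entrance of the starting node. Every edge joins vertices of different players, so the graph is bipartite.

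We claim that a player who wins the counter game robustly wins this position. Suppose that Left is this player. She follows Lemma 2 in the ramps she hosts and Lemma 3 in the others.

We show inductively that, unless she has already secured a win, the token's passages through the paths form a play of the counter game in which she follows her robust strategy. Between passages, each entrance, each $f_u$, and each vertex of a ramp hosted by Left has been lowered exactly $c(u)$ times, where $u$ is its node.

- **The token is on the entrance of a node $u$ of Left.** She is the guest in the first ramp. Every earlier passage lowered the last vertex of that ramp, so $c(u)\le\mathrm{cap}(u)$. By Lemma 3, we may assume that its vertex $t_0$ has been lowered at most $c(u)+3$ times. It still has positive height, so Left always has a move in this ramp. Right can get out only by moving to $f_u$, and only if $c(u)<\mathrm{cap}(u)$.

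  Left then climbs into the second ramp, and Right cannot return to $f_u$. By Lemma 2(b), she wins or reaches the exit at height $\mathrm{out}(u)-c(u)$. Her strategy supplies a safe arc $uv$. The entrance of $v$ has height $\mathrm{in}(v)-c(v)$, so she can move there.

- **Left has moved to the entrance of a node $v$ of Right.** If Right moves to the exit of any predecessor of $v$, he enters an intact ramp hosted by Left and loses by Lemma 2(a). Otherwise he proceeds into the first ramp of $v$. Its heights are at least 2, because Left's move was safe. By Lemma 2(b), she wins or reaches its last vertex. She then climbs to $f_v$, from which Right can only go forward.

  Left is the guest in the second ramp. By Lemma 3, unless she wins, the exit has height at least $\mathrm{out}(v)-c(v)-3>0$ until Right leaves for another node. So she always has a move, and Right can leave only along an arc of slack at least $-4$.

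Thus every move of Right that Left must answer in the counter game is possible. She never lacks a move, so she wins. The argument for Right is symmetric, beginning in the second case. This proves the claim.

An entrance or exit has one neighbor on its own path and at most two others, so the maximum degree is 3. The graph is obtained from the counter game by splitting each node in two and subdividing edges. Its cutwidth, and hence its pathwidth, is $O(1)$.

Each node produces $O(U)$ vertices, so the graph has polynomial size. All heights lie in $[M,\ M+5U+4]$, while the path of the starting node alone has more than $8U$ vertices. Choosing a machine for an EXPTIME-complete language and taking $\Lambda=2^n$ proves (a).

For (b), choose a machine that evaluates quantified Boolean formulas in linear space and polynomial alternating time. Then $\Lambda$ can be taken polynomial, and so all heights are polynomial. Let $c_0$ be the larger of the pathwidth bounds for the two machines.

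Finally, replacing every edge by two opposite arcs transfers (a) to $\mathrm{DIR}_\infty$. ∎

## 5 Flat Positions and Fixed Graphs

### 5.1 Flat Positions

The heights in Theorem 2(a) are exponentially large but close to one another. If they are exactly equal, the matching strategy of [5] applies.

**Proposition 3.** *In a flat position of $\mathrm{UIR}_\infty$ on a bipartite graph, Left wins if and only if every maximum matching covers the starting vertex $v$. The winner can therefore be found in polynomial time.*

*Proof.* If every maximum matching covers $v$, Left fixes one and always moves along it. Each vertex from which she must move is joined to $v$ by an alternating path of even length. That vertex is matched, since otherwise exchanging edges along the path would give a maximum matching that misses $v$.

If some maximum matching misses $v$, Right always moves along it. Each vertex from which he must move is matched, since otherwise there would be an augmenting path.

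In both cases the moves are legal by Proposition 2(b). ∎

Positions that arise later in such a game can be arbitrary, apart from isolated vertices.

**Proposition 4.** *Given a position on an undirected bipartite graph with heights at most $k$, one can construct in polynomial time a flat position of height $k$ on a larger bipartite graph with the following property. Some legal sequence of moves leads to the given position together with isolated vertices, with the same player to move.*

*Proof.* List the given vertices as $v_1,\dots,v_p$. Add a path $a_1,b_1,\dots,a_p,b_p$, and join $b_p$ to the given starting vertex. Give $a_i$ a further neighbor $a_i'$, and give $b_i$ a further neighbor $b_i'$. One of $a_i',b_i'$ is $v_i$, chosen so that the graph stays bipartite, and the other is a new leaf. Start the token on $a_1$.

Suppose that $v_i$ must be lowered by $d$, where $0\le d<k$. From $a_i$, make $d$ round trips to $a_i'$, and then move to $b_i$. Make $d$ round trips to $b_i'$, followed by $k-d-1$ round trips to $a_i$. Finally, move on along the path.

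All of these moves are legal. They delete $a_i$ and $b_i$, isolate the new leaf, and leave $v_i$ at height $k-d$. The number of moves is even. ∎

By Theorem 2, $\mathrm{UIR}_\infty$ remains EXPTIME-complete on positions reachable from flat bipartite positions. By the bipartite hardness results of [4, 10], $\mathrm{UIR}_k$ remains PSPACE-complete on such positions for each fixed $k\ge3$.

### 5.2 Fixed Graphs

Large heights cause hardness only when the graph also grows. The following proof classifies parts of a position into finitely many types, in the spirit of [1]. Here we cut the position at a height instead of at a separator of the graph.

**Theorem 3.** *On each fixed graph, directed or undirected, the outcome of stacked Geography can be computed in time polynomial in the binary length of the heights. For a fixed starting vertex, the outcome of the flat position of height $k$ is eventually periodic in $k$.*

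*Proof.* Let $V$ be the vertex set. A *top* is a function $g:V\to\mathbb Z_{\ge0}$. Write $S$ for its support. A *bottom* for $S$ is a function $b:V\to\mathbb Z_{\ge0}$ that, for some $y\ge1$, equals $y$ on $S$ and is at most $y$ elsewhere. Call tops $g,g'$ with support $S$ *equivalent* if the heights $b+g$ and $b+g'$ give the same outcome for every bottom $b$ and every token location.

We prove by induction on $|S|$ that there are finitely many classes. This is clear when $S$ is empty.

Otherwise, start the token in $S$ and stop the game as soon as the support of the top shrinks. A move out of $S$ must start at height $y+1$, so it stops the game. Up to and including the stopping move, $b$ is unchanged. The legal moves depend on $b$ only through the set $F$ of vertices outside $S$ that have height $y$. For a fixed $b$, the outcome after stopping is determined by the token location and the class of the new top.

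Define the *signature* of $g$ to be the list of outcomes of this stopped game. The list ranges over all starting vertices in $S$, all sets $F$, and all assignments of outcomes to pairs consisting of a vertex and a class with smaller support. By induction there are finitely many signatures.

Tops with the same signature give the same outcome when the token is in $S$. When it is outside $S$, both positions have the same moves, since all vertices of $S$ are higher than the token. Each such move lowers $b$ and leaves it a bottom. Induction on the sum of $b$ shows that the tops are equivalent. Hence the total number $T$ of classes is finite.

If $b$ is a bottom for $S$, so is $b+\mathbf 1_S$. Adding $\mathbf 1_S$ therefore preserves equivalence of tops with support $S$. It follows that the class of $g+j\mathbf 1_S$ is periodic for $j\ge T$, with period dividing $T!$.

Now sort the positive heights of a position together with the number 1. If two consecutive values differ by more than $T+T!$, we may lower all vertices above that gap by $T!$ without changing the outcome. One division per gap thus reduces the position to one of finitely many. Applied to flat positions, the same reduction gives eventual periodicity. ∎

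## 6 Summary and Open Problems

Together with [4, 5, 10], Theorem 2 describes how the complexity of UIR depends on its heights. The game is in P up to height 2. It is PSPACE-complete for each larger fixed height and for unary heights, and it is EXPTIME-complete for binary heights. Several questions remain.

- Our results concern the impartial games with restricted deletion. Are the partizan and free-deletion variants of [4] also EXPTIME-complete with binary heights?
- Proposition 3 uses bipartiteness. How hard is it to decide the winner of a flat position on an arbitrary graph?
- We have not tried to minimize the pathwidth in Theorem 2. What is the complexity of $\mathrm{UIR}_\infty$ on trees?
- Our construction does not guarantee planarity. Does EXPTIME-hardness persist on planar graphs, or on induced subgraphs of the *Santorini* grid?

## References

[1] H. L. Bodlaender, Complexity of path-forming games, *Theoret. Comput. Sci.* 110 (1993), 215–245.

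[2] K. Burke and H. Ono, Battle Sheep is PSPACE-complete, arXiv:2505.06414, 2025.

[3] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer, Alternation, *J. ACM* 28 (1981), 114–133.

[4] N. Fox and C. Geissler, On the computational complexities of various Geography variants, *Discrete Appl. Math.* 314 (2022), 105–128. arXiv:2108.09367.

[5] A. S. Fraenkel, E. R. Scheinerman, and D. Ullman, Undirected edge geography, *Theoret. Comput. Sci.* 112 (1993), 371–381.

[6] D. Lichtenstein and M. Sipser, GO is polynomial-space hard, *J. ACM* 27 (1980), 393–401.

[7] T. J. Schaefer, On the complexity of some two-person perfect-information games, *J. Comput. System Sci.* 16 (1978), 185–225.

[8] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[9] L. J. Stockmeyer and A. K. Chandra, Provably difficult combinatorial games, *SIAM J. Comput.* 8 (1979), 151–174.

[10] C. Tennenhouse and K. Yoshiwatari, The computational complexity of Undirected Vertex Geography with maximum height 3, arXiv:2611.24709, 2026.
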